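# Rank-Based Range Counting as a Conditional Expectation: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cai and He estimate the number of IoT readings in a range from the ranks of a sample, in which every reading is kept independently with probability $p$. Their main theorem states that the estimator at each node is unbiased, with variance at most $8/p^2$. This paper proves the theorem from one identity: for a fixed query, the error is the conditional expectation, given the sample, of a centered sum of two independent geometric variables. Unbiasedness and the sharp bound $2(1-p)/p^2$ follow at once, and no series has to be evaluated. Ties are broken by rank, and the predecessor of the lower endpoint is taken strictly below it. With the non-strict predecessor printed in the original paper, the variance bound still holds, but the estimator is unbiased exactly when that endpoint is not a data value.**

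***Index Terms*—Range counting, Sampling, Conditional expectation**

## I. Introduction

Applications in the Internet of Things (IoT) often ask how many readings fall in a given range. Collecting every reading is expensive, so Cai and He [1] let each node report a random sample together with the local ranks of the sampled readings. Their RankCounting estimator finds the nearest sample on each side of the range, counts the readings from one to the other, and subtracts $1/p$ for each sample found. Theorem 3.1 of [1] states that this estimator is unbiased, with variance at most $8/p^2$. The accuracy guarantee and the privacy optimization of [1] both rest on that theorem.

Two difficulties arise in proving it. The first is truncation. The distance from the range to the nearest sample would be geometric, except that the data may run out first. The second is that this can happen on either side, so [1] expands the mean and the second moment over four cases.

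The simplest earlier argument we know is that of Huang, Yi and Zhang [2, Lemma 2.1]. It concerns a one-sided estimator and can be applied to each side separately. This removes the second difficulty. The first remains, and is handled by evaluating two truncated series in closed form.

This paper removes both. We continue the sampling past the two ends of the data with imaginary coins, so that both distances become exactly geometric. Averaging out the imaginary coins gives back the error of the estimator, including all its boundary corrections. Averaging preserves the mean and cannot increase the variance, which proves the theorem. The contributions are as follows.

- We prove [1, Theorem 3.1] from a single identity, for every dataset, every fixed range and every $0<p\le 1$. One endpoint convention of [1] must be corrected for unbiasedness to hold, and we determine the bias without that correction.
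- The same identity gives the exact variance and sharper forms of [1, Theorems 3.2 and 3.3]. The variance formula can also be deduced from the calculation in [2], so our contribution there is the proof.

Section II fixes the model and the notation. Section III presents the estimator, the proof and its consequences. Section IV reviews earlier work, and Section V concludes.

## II. Problem Formulation

This section describes the system, recalls two elementary facts, and states the problem.

### A. System Model

There are $k$ nodes. Node $i$ holds a dataset $D_i$ of $n_i$ real readings, and $D$ is the collection of all $n=\sum_i n_i\ge1$ readings. The readings of $D_i$ have ranks $1,\dots,n_i$ in increasing order, with ties broken before sampling.

Every reading is sampled independently with probability $p\in(0,1]$, and we write $q=1-p$. Node $i$ reports $n_i$ and the set $S_i$ of its sampled readings with their ranks. Let $S=(S_1,\dots,S_k)$. As in [1], the data and the query do not depend on the sample.

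*Definition 2.1:* **Range Counting.** For $l\le u$, let $\gamma(l,u,i)$ be the number of readings of $D_i$ in $[l,u]$, and let $\gamma(l,u,D)=\sum_i\gamma(l,u,i)$.

*Definition 2.2:* **$(\alpha,\delta)$-Range Counting.** An estimate is an $(\alpha,\delta)$-range counting if, for each fixed $l\le u$, it lies within $\alpha n$ of $\gamma(l,u,D)$ with probability at least $\delta$.

### B. Preliminaries

Toss independent coins, each showing heads with probability $p$. The number $G$ of tosses up to and including the first head is called *geometric*, and

$$\mathbf E[G]=\frac1p,\qquad \mathbf{Var}[G]=\frac q{p^2}.\tag{1}$$

Indeed, the moments are finite because $\mathbf{Pr}[G>t]=q^t$. Conditioning on the first toss gives $\mathbf E[G]=1+q\mathbf E[G]$ and $\mathbf E[G^2]=1+2q\mathbf E[G]+q\mathbf E[G^2]$, which yield (1).

We also use the laws of total expectation and total variance. For random variables $Y$ and $Z$ with $\mathbf E[Y^2]<\infty$,

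$$\mathbf E\big[\mathbf E[Y\mid Z]\big]=\mathbf E[Y],\qquad 
\mathbf{Var}\big[\mathbf E[Y\mid Z]\big]=\mathbf{Var}[Y]-\mathbf E\big[\mathbf{Var}[Y\mid Z]\big]\le\mathbf{Var}[Y].\tag{2}$$

### C. Problem Definition

**Input:** The sample $S$, the sizes $n_i$, the probability $p$, and a range $l\le u$.

**Output:** An unbiased estimate of $\gamma(l,u,D)$ whose variance is bounded in terms of $k$ and $p$ alone.

## III. Sampling Based $(\alpha,\delta)$-Range Counting

Section III-A proves the main theorem, which concerns one node. Section III-B derives its consequences for the network.

### A. Estimation at a Single Node

**The RankCounting Estimator [1].** The *predecessor* is the sampled reading of highest rank among those smaller than $l$. The *successor* is the sampled reading of lowest rank among those larger than $u$. Either may be missing. At node $i$, define:

- $L$: the rank of the predecessor, or $1$ if it is missing;
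- $R$: the rank of the successor, or $n_i$ if it is missing;
- $H\in\{0,1,2\}$: how many of the two exist.

The four cases of the estimator in [1], computed from ranks, are then the single formula

$$\hat\gamma(l,u,i)=R-L+1-\frac Hp.\tag{3}$$

*Theorem 3.1:* For any fixed $l\le u$ and any $0<p\le1$, the estimator (3) satisfies

$$\mathbf E[\hat\gamma(l,u,i)]=\gamma(l,u,i),\qquad \mathbf{Var}[\hat\gamma(l,u,i)]\le\frac{2(1-p)}{p^2}<\frac8{p^2}.$$

*Proof.* Suppose $a$ readings are smaller than $l$ and $b$ are larger than $u$, so that $\gamma(l,u,i)=n_i-a-b$. Each rank $1,\dots,n_i$ has a coin, which shows heads if that reading is sampled. Give every other integer an independent imaginary coin, also with heads probability $p$.

Let $G$ be the number of coins read along $a,a-1,a-2,\dots$ up to and including the first head. Define $G'$ in the same way along $n_i-b+1,n_i-b+2,\dots$. The two sequences are infinite and disjoint, so $G$ and $G'$ are independent geometric variables.

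Now condition on $S_i$. If the predecessor exists, then $G=a+1-L$. If it is missing, then $L=1$, and $G$ equals $a+1-L$ plus a geometric wait among the imaginary coins, which has mean $1/p$. Likewise, $G'$ equals $R-n_i+b$, plus such a wait if the successor is missing. There are $2-H$ imaginary waits in all, so

$$\mathbf E[G+G'\mid S_i]=(a+1-L)+(R-n_i+b)+\frac{2-H}p.$$

By (3), this says that

$$\boxed{\ \hat\gamma(l,u,i)-\gamma(l,u,i)=\mathbf E\Big[\,G+G'-\frac2p\ \Big|\ S_i\Big].\ }\tag{4}$$

By (1), the variable $G+G'-2/p$ has mean $0$ and variance $2q/p^2$. The theorem follows from (2). □

**The Endpoint Convention.** The definition printed in [1] allows the predecessor to equal $l$. The proof above covers that version as well, with $a$ counting the readings that are at most $l$. The variance bound is unchanged, and the mean $n_i-a-b$ is now the number of readings in $(l,u]$. The bias is therefore minus the number of readings equal to $l$. For example, if $D_i=\{l\}$ and $p=1$, the printed estimator returns $0$ while the true count is $1$.

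Thus the printed theorem holds as it stands whenever $l\notin D_i$, and its unbiasedness claim fails otherwise. The strict predecessor makes it true for every range.

### B. Estimation over the Network

The global estimate is $\hat\gamma(l,u,S)=\sum_i\hat\gamma(l,u,i)$, with the strict predecessor at every node. Let $a_i$, $b_i$ and $H_i$ be the values of $a$, $b$ and $H$ at node $i$, and read $0^0$ as $1$.

*Theorem 3.2:* For any fixed $l\le u$, the estimate $\hat\gamma(l,u,S)$ is unbiased for $\gamma(l,u,D)$, and

$$\mathbf{Var}[\hat\gamma(l,u,S)]=\frac q{p^2}\sum_{i=1}^k\big(2-q^{a_i}-q^{b_i}\big)\le\frac{2kq}{p^2}.$$

*Proof.* Given $S_i$, the only randomness in $G+G'$ comes from the $2-H_i$ independent imaginary waits. Hence $\mathbf{Var}[G+G'\mid S_i]=(2-H_i)q/p^2$, and (2) and (4) give

$$\mathbf{Var}[\hat\gamma(l,u,i)]=\frac q{p^2}\,\mathbf E[H_i].$$

The predecessor is missing with probability $q^{a_i}$ and the successor with probability $q^{b_i}$, so $\mathbf E[H_i]=2-q^{a_i}-q^{b_i}$. The nodes sample independently, so their means and variances add. □

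Letting $a_i$ and $b_i$ grow shows that the bound $2(1-p)/p^2$ in Theorem 3.1 cannot be lowered for any $p$. We next turn to the sampling probability needed for a given accuracy.

*Theorem 3.3:* Let $0<\alpha,\delta<1$ and $\lambda=\ln\frac2{1-\delta}$. Then $\hat\gamma(l,u,S)$ is an $(\alpha,\delta)$-range counting if $p\in(0,1]$ satisfies either of the following:

1) $\displaystyle p\ge\frac{\sqrt{2k}}{\alpha n\sqrt{1-\delta}}$;

2) $\displaystyle p\ge\frac{\max\{\sqrt{8k\lambda},\,4\lambda\}}{\alpha n}$.

*Proof.* Let $\Psi=\hat\gamma(l,u,S)-\gamma(l,u,D)$ and $y=p\alpha n$. Under condition 1), Theorem 3.2 and Chebyshev's inequality give $\mathbf{Pr}[|\Psi|>\alpha n]\le 2k/y^2\le1-\delta$.

For condition 2), use independent imaginary coins at all nodes and sum (4). This gives $\Psi=\mathbf E[N-2k/p\mid S]$, where $N$ is a sum of $2k$ independent geometric variables. For $|s|\le1/2$ we have $e^{-ps}-q\ge p(1-s)>0$, so

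$$\mathbf E[e^{spG}]=\frac p{e^{-ps}-q}\le\frac1{1-s}\le e^{s+s^2}.$$

By the conditional Jensen inequality, $\mathbf E[e^{sp\Psi}]\le\mathbf E[e^{s(pN-2k)}]\le e^{2ks^2}$. Take $s=\min\{y/(4k),1/2\}$ and apply Markov's inequality to $e^{sp\Psi}$ and to $e^{-sp\Psi}$:

$$\mathbf{Pr}[|\Psi|>\alpha n]\le2e^{2ks^2-sy}\le2e^{-sy/2}=2e^{-\min\{y^2/(8k),\,y/4\}}\le2e^{-\lambda}=1-\delta.$$

□

Condition 1) asks for half the sampling probability required in [1, Theorem 3.3], so it implies that theorem. Condition 2) depends only logarithmically on $1/(1-\delta)$.

## IV. Literature Review

**Rank-Based Sampling.** Huang, Wang, Yi and Liu [3] use samples with local ranks to compute quantiles in sensor networks. The closest work to this paper is [2, Lemma 2.1]. Its proof introduces a variable $X$ that equals the distance to the nearest sample among $m$ items, or $m+1/p$ if there is none. It then rests on the evaluations

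$$\sum_{t=1}^m tpq^{t-1}+\Big(m+\frac1p\Big)q^m=\frac1p,\qquad
\sum_{t=1}^m\Big(t-\frac1p\Big)^2pq^{t-1}+m^2q^m=\frac{q(1-q^m)}{p^2}.$$

Our observation is that $X$ is the conditional expectation of an untruncated geometric variable, which makes both evaluations unnecessary. The proof in [1] uses truncated sums of the same kind inside a four-case expansion.

**Geometric Waiting Times.** The comparison with a geometric variable is not new. The authors of [2] offer it as intuition, note that truncation makes it inexact, and turn to the calculation above. In an overview of the same protocol, Cohen, Shechner and Stemmer [4, Section 2.1] treat the gaps as geometric and state, without a detailed proof, that sub-exponential tail bounds carry over to the error. Identity (4) gives the comparison an exact form that includes the boundary cases.

Ting [5, Section 5.4] invokes memorylessness for the unbiasedness of the related sample-and-hold estimator. The fact that conditioning keeps the mean and reduces the variance is the Rao–Blackwell principle [6]. The exponential moment estimate in Theorem 3.3 is standard for geometric variables; see Janson [7].

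**Martingale Estimators.** Pettie, Wang and Yin [8, Theorem 2] compute the mean and variance of a general martingale counting estimator, which can be specialized to one side of a range. Their argument runs recurrences for the moments along the data. The proof of Theorem 3.1 conditions only once.

**Pricing.** The other result of [1], its Theorem 4.2 on arbitrage, is independent of the estimator and is not reproved here. Its necessity direction does not hold as printed. A constant positive price admits no arbitrage, yet it violates property 2) of that theorem whenever raising $\delta$ strictly lowers the variance.

## V. Conclusion

This paper gives a short proof of the main theorem of Cai and He. Under independent sampling, for a fixed query and with the strict predecessor, the error of RankCounting at a node is the conditional expectation of a centered sum of two geometric variables. Unbiasedness and the sharp variance bound are immediate from this identity. The exact variance and an exponential accuracy guarantee follow from it as well.
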